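\documentclass[preprint,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage[hidelinks]{hyperref}
\biboptions{numbers,sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\begin{document}

\begin{frontmatter}

\title{Generated Controls without Angles:
The Fidelity--Relevance Frontier from One Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generated control should absorb a latent confounder and still leave
variation in the treatment. Wu, Chen, Xie, Lian, and Chen determined the exact
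finite-sample tradeoff between these two goals. Their proof converts both into
angles between lines and relies on a reduction to a plane, which amounts to
the triangle inequality for those angles. We give a complete proof that needs
neither step. After the treatment is multiplied by one explicit number, the
same for every control, the sharp lower bound is a single application of the
ordinary triangle inequality. Two explicit controls attain it. The bound uses
only that residualization respects scaling and does not increase distances.
The same line therefore covers several controls, ridge residuals, and
nonlinear adjustment, and its equality case identifies the optimal control.
\end{abstract}

\begin{keyword}
generated controls, instrumental variables, regression geometry,
triangle inequality
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Adjusting a regression for a variable removes something from every other
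variable in it. In a control-function estimator, one of these removals is
intended and another is a cost. The generated control should remove the latent
confounder $\bu$. It should not remove the treatment $\bx$, because the
structural coefficient is estimated from what is left of $\bx$. When $\bx$ and
$\bu$ are correlated, the two goals eventually conflict.

The projective fidelity--relevance frontier of Wu et
al.\ \cite[Theorem~9]{wu2026} measures the conflict exactly. Let $\rho$ be the
absolute sample correlation of $\bx$ and $\bu$. Among controls that leave at
least a fraction $q_0$ of the variance of $\bx$, the smallest possible
unexplained fraction of the variance of $\bu$ is
\begin{equation}
    F_\rho(q_0)
    =\left[\rho\sqrt{q_0}-\sqrt{1-\rho^2}\sqrt{1-q_0}\right]_+^2,
    \qquad [z]_+=\max\{z,0\}.
    \label{eq:F}
\end{equation}

We ask how much geometry this formula requires. A residual-maker $M$ is linear
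and does not increase lengths, so for every $t\ge0$,
\begin{equation}
    \|M\bu\|
    \ \ge\ \|M(t\bx)\|-\|M(t\bx-\bu)\|
    \ \ge\ t\|M\bx\|-\|t\bx-\bu\|.
    \label{eq:basic}
\end{equation}
At $t=1$ this is a familiar perturbation bound, and it is usually loose. Our
observation is that the right $t$ turns it into \eqref{eq:F}. This has two
consequences.

\begin{itemize}
    \item \textbf{A one-inequality proof of the full theorem.} The proof
    covers every $\rho$ and $q_0$ in $[0,1]$ and shows that the infimum is
    attained. It has no auxiliary lemma, and the only inequalities about
    vectors that it uses are those in \eqref{eq:basic}. The competing control
    is never normalized, decomposed, or moved into a plane.
    \item \textbf{A frontier that does not depend on the form of adjustment.}
    Inequality \eqref{eq:basic} does not ask that $M$ be a projection or that
    it remove a single direction. In particular, the frontier for several
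    controls, a setting left outside \cite{wu2026}, is again \eqref{eq:F}.
\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{Control functions and the frontier}
First-stage residuals serve as controls in triangular models
\cite{newey1999}, and unexplained-variance fractions are standard measures of
sensitivity to confounding \cite{cinelli2020}. The frontier and the controls
that attain it are due to Wu et al.\ \cite{wu2026}. Their proof rewrites the
constraint and the objective as angles, states that the nearest feasible
direction lies in the plane of the centered treatment and confounder, and
expands the sine of a difference. The planar statement is correct, but it
carries the whole lower bound and is given there without an argument.

\paragraph{Triangle inequalities for angles}
The natural justification is the triangle inequality for angles, associated
with Kre\u{\i}n \cite{krein1969}, in its version for lines \cite{lin2012}.
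Castano, Paksoy, and Zhang \cite[Proposition~1]{castano2014}, following
Gustafson and Rao, derive it from positivity of a $3\times3$ Gram matrix.
Sababheh, Moradi, and Heydarbeygi \cite[Section~2]{sababheh2020} derive it from
Cauchy--Schwarz applied to residuals. Their Corollary~2.2 contains the
classical three-correlation bound for unit vectors,
\begin{equation}
    |\bu^\top\bv|
    \le|\bx^\top\bu|\,|\bx^\top\bv|
    +\sqrt{1-(\bx^\top\bu)^2}\sqrt{1-(\bx^\top\bv)^2}.
    \label{eq:three}
\end{equation}
The shortest route to \eqref{eq:F} that we can assemble from earlier work
proves \eqref{eq:three}, squares it, passes to complements, and then uses
monotonicity to replace the relevance of $\bv$ by the floor $q_0$.

\paragraph{Rescaling along a ray}
It is an old idea to slide a point along a ray until the ordinary triangle
inequality is tight in a planar model. It underlies Euclid's treatment of
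solid angles \cite[XI.20]{euclid} and the triangle inequality for angles in
metric spaces \cite[Section~1.6]{akp}. Those arguments compare distances
between points on three rays and then translate the result into angles. We
apply the idea to distances from a subspace. These are already the quantities
in the theorem, so no translation is needed.

\paragraph{Positioning}
Table~\ref{tab:positioning} lists what each route to the lower bound requires.
The earlier routes first establish a sharp relation among three directions,
one of which is the unknown control. The present route replaces that relation
by the length of one fixed vector. None of the cited results is used in our
proofs.

\begin{table}[ht]
\centering
\small
\caption{\textbf{Routes to the lower bound.} Attainment is checked with the
same controls in all three.}
\label{tab:positioning}
\begin{tabularx}{\textwidth}{@{}YYY@{}}
\toprule
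\textbf{Route} & \textbf{To be proved first} & \textbf{Remaining steps}\\
\midrule
Angles \cite{wu2026}
& Triangle inequality for angles between lines
& Convert to angles, minimize, convert back\\
\addlinespace
Correlations, via \cite{castano2014,sababheh2020}
& Inequality \eqref{eq:three}
& Square, take complements, use monotonicity\\
\midrule
Rescaling (this paper)
& Only \eqref{eq:basic}
& Substitute one $t$; take a limit if $q_0=1$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Problem Formulation}
\label{sec:problem}

All vectors lie in $\R^n$, and $\|\cdot\|$ is the Euclidean norm. A vector is
\emph{centered} if it is orthogonal to $\bone$, and
$\tilde{\ba}=\ba-n^{-1}(\bone^\top\ba)\bone$ is the centered part of $\ba$.
Fix nonconstant vectors $\bx$ and $\bu$. We take $n\ge3$, which says that the
centered vectors form a space of dimension at least two. These are exactly the
hypotheses of the frontier theorem in \cite{wu2026}.

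A \emph{control} is any nonconstant vector $\bv$. Its residual-maker $M_{\bv}$
is the orthogonal projection onto $\{\bone,\bv\}^\perp$. Relevance, projective
error, and correlation are
\begin{equation}
    q(\bv)=\frac{\|M_{\bv}\bx\|^2}{\|\tilde{\bx}\|^2},
    \qquad
    p(\bv)=\frac{\|M_{\bv}\bu\|^2}{\|\tilde{\bu}\|^2},
    \qquad
    \rho=\frac{|\tilde{\bx}^\top\tilde{\bu}|}
    {\|\tilde{\bx}\|\,\|\tilde{\bu}\|}.
    \label{eq:defs}
\end{equation}
Since $\|M_{\bv}\bx\|^2=\bx^\top M_{\bv}\bx$, these coincide with $q_n$,
$p_n$, and $\rho_n$ in \cite{wu2026}. For a relevance floor $q_0\in[0,1]$, we
abbreviate
\[
    s=\sqrt{q_0},\qquad c=\sqrt{1-q_0},\qquad \sigma=\sqrt{1-\rho^2},
\]
so that $F_\rho(q_0)=[\rho s-\sigma c]_+^2$.

\section{A Rescaling Certificate for the Frontier}
\label{sec:theory}

This section states the results and explains the choice of scale.
\ref{app:proofs} contains the complete proofs.

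\subsection{The Exact Frontier}

\begin{theorem}[Fidelity--relevance frontier \cite{wu2026}]
\label{thm:frontier}
For every $q_0\in[0,1]$,
\[
    \min_{\bv:\ q(\bv)\ge q_0}p(\bv)=F_\rho(q_0).
\]
\end{theorem}

To see where the proof comes from, take $\bx$ and $\bu$ to be centered unit
vectors with inner product $\rho$. The span of a feasible control stays at
distance at least $s$ from $\bx$. Being a subspace, it stays at distance at
least $ts$ from $t\bx$, and hence at distance at least $ts-\|t\bx-\bu\|$ from
$\bu$. For $c>0$, the best choice is
\[
    t=\rho+\frac{\sigma s}{c},
    \qquad\text{for which}\qquad
    \|t\bx-\bu\|=\frac{\sigma}{c}.
\]
For example, $\rho=s=4/5$ gives $t=8/5$. The span is then at least $32/25$
from $t\bx$, while $\bu$ is exactly $1$ from $t\bx$. The difference $7/25$ is
$\sqrt{F_\rho(q_0)}$.

\begin{corollary}[The optimal control]
\label{cor:unique}
Suppose $0<1-\rho^2<q_0$. The minimizer in Theorem~\ref{thm:frontier} is
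unique up to a nonzero factor and an additive constant, and its centered part
lies in $\operatorname{span}(\tilde{\bx},\tilde{\bu})$.
\end{corollary}

Thus the planar statement on which the angle argument rests is obtained here
afterwards, from the equality case of \eqref{eq:basic}.

\subsection{Other Forms of Adjustment}

Let $d(\ba)$ denote the length of the residual that some adjustment rule
leaves in $\ba$. The lower bound needs two properties of $d$.

\begin{proposition}[Scale-equivariant residuals]
\label{prop:general}
Let $d:\R^n\to[0,\infty)$ satisfy
\begin{equation}
    d(t\ba)=|t|\,d(\ba),
    \qquad
    |d(\ba)-d(\bb)|\le\|\ba-\bb\|
    \label{eq:d}
\end{equation}
for all $t\in\R$ and $\ba,\bb\in\R^n$. Then, for every $q_0\in[0,1]$,
\[
    d(\tilde{\bx})^2\ge q_0\|\tilde{\bx}\|^2
    \quad\Longrightarrow\quad
    d(\tilde{\bu})^2\ge F_\rho(q_0)\|\tilde{\bu}\|^2.
\]
For each $1\le k\le n-2$, the bound is attained by least-squares adjustment
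for an intercept and $k$ linearly independent centered controls.
\end{proposition}

Condition \eqref{eq:d} holds for $d(\ba)=\|A\ba\|$ whenever $A$ has operator
norm at most one. This includes least squares on any number of controls and
the ridge residual-maker $I-V(V^\top V+\lambda I)^{-1}V^\top$ with
$\lambda>0$. It also holds for the distance to any nonempty set that is closed
under real multiples. One such set consists of all vectors
$(f(v_1),\ldots,f(v_n))^\top$, where $f$ ranges over networks of a fixed
architecture with an unconstrained affine output layer. None of these richer
adjustments can improve on the best single linear control.

\section{Limitations}
\label{sec:limitations}

Theorem~\ref{thm:frontier} is not new, and neither is the use of rescaling in
angle comparisons. The contribution is the direct derivation of the former
from \eqref{eq:basic}. The theorem is elementary, and the route through
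\eqref{eq:three} is also short. Relative to that route, the saving is an
intermediate inequality and the conversions that follow it, at the price of a
one-sentence limit at $q_0=1$.

Proposition~\ref{prop:general} concerns residual lengths. It makes no claim
about the coefficient error of a penalized or nonlinear second stage, and its
network example refers to best approximation, which a training algorithm need
not achieve. The spectral identities and convergence rates in \cite{wu2026}
are separate results that we do not revisit.

\section{Conclusion}
\label{sec:conclusion}

The fidelity--relevance frontier follows from two facts: a residual scales
with its input, and nearby inputs have nearby residuals. Comparing the
confounder with a suitable multiple of the treatment turns these facts into
the exact bound. Since the comparison never inspects the control, it applies
equally to one control, to many, and to nonlinear functions of them.

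\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:frontier}}

\begin{proof}
The quantities in \eqref{eq:defs} are unchanged when $\bx$ or $\bu$ is
centered or multiplied by a nonzero number. We may therefore assume that
\[
    \bu=\rho\bx+\sigma\bw,
    \qquad
    \bx,\bw\ \text{centered and orthonormal}.
\]
(If $\sigma=0$, any centered unit $\bw\perp\bx$ will do, and one exists
because $n\ge3$.)

\emph{Lower bound.} Let $q(\bv)\ge q_0$, that is, $\|M_{\bv}\bx\|\ge s$. For
$q_0<1$, put $t=\rho+\sigma s/c\ge0$. Then
$t\bx-\bu=(\sigma/c)(s\bx-c\bw)$ has length $\sigma/c$. Since $M_{\bv}$ does
not increase lengths, the triangle inequality gives
\begin{equation}
    \|M_{\bv}\bu\|
    \ \ge\ t\|M_{\bv}\bx\|-\|M_{\bv}(t\bx-\bu)\|
    \ \ge\ ts-\frac{\sigma}{c}
    \ =\ \rho s-\sigma c.
    \label{eq:key}
\end{equation}
Hence $p(\bv)\ge F_\rho(q_0)$. A control that meets the floor $1$ meets every
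smaller floor, so that case follows by letting $q_0\uparrow1$.

\emph{Attainment.} A centered unit control has $q(\bv)=1-(\bx^\top\bv)^2$ and
$p(\bv)=1-(\bu^\top\bv)^2$. If $s\le\sigma$, then $\bv=\bu$ gives
$q=\sigma^2\ge q_0$ and $p=0\le F_\rho(q_0)$. If $s>\sigma$, then $\rho>c$, so
$\rho s>\sigma c$, and $\bv=c\bx+s\bw$ gives
\[
    q=1-c^2=q_0,
    \qquad
    p=1-(\rho c+\sigma s)^2=(\rho s-\sigma c)^2=F_\rho(q_0).
    \qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:unique}}

\begin{proof}
Keep the normalization above; now $0<\sigma<s$. Let $\bv$ be a minimizer,
taken centered and of unit length with $\bx^\top\bv\ge0$. If $c>0$, equality
holds throughout \eqref{eq:key}, and $t>0$. This forces
$\|M_{\bv}\bx\|=s$ and $\|M_{\bv}(s\bx-c\bw)\|=1$. The first equation says
$\bx^\top\bv=c$. The second says $\bv\perp s\bx-c\bw$, so $\bw^\top\bv=s$.
Because $c^2+s^2=1$, we obtain $\bv=c\bx+s\bw$. If $c=0$, feasibility means
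$\bv\perp\bx$, and $p(\bv)=1-\sigma^2(\bw^\top\bv)^2$ is smallest only at
$\bv=\pm\bw$. In both cases $\bv$ lies in
$\operatorname{span}(\bx,\bw)=\operatorname{span}(\bx,\bu)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:general}}

\begin{proof}
Homogeneity permits the same normalization. For $q_0<1$ and the same $t$,
\[
    d(\bu)\ \ge\ d(t\bx)-\|t\bx-\bu\|
    \ \ge\ ts-\frac{\sigma}{c}\ =\ \rho s-\sigma c,
\]
and $q_0=1$ follows by the same limit. For attainment, start from the optimal
control in the proof of Theorem~\ref{thm:frontier}, which lies in
$\operatorname{span}(\bx,\bw)$. Append $k-1$ orthonormal vectors from the
$(n-3)$-dimensional space $\{\bone,\bx,\bw\}^\perp$. They are orthogonal to
the intercept, the first control, $\bx$, and $\bu$, so neither residual
changes.
\end{proof}

\end{document}
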